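# Bayesian Screening When Noise Fits the Data: Tempered Posteriors, Poisson–Dirichlet Weights and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukhopadhyay and Dutta (2024) screen covariates through the posterior distribution restricted to regression models of a fixed size $d$. Existing guarantees for such screening need every model of that size which omits a true covariate to fit badly. We ask what happens when $d\log p$ is so large that pure noise fits the $n$ responses almost exactly. The design consists of $p$ Gaussian noise covariates and a nearly arbitrary block of other covariates. We find a phase transition in the prior variance, at $g=p^{2d/(n-d)}$. Above it, the non-noise part of the highest posterior model is asymptotically a random draw from a posterior whose marginal likelihood is raised to the power $1-d/n$. When $d$ is proportional to $n$, the ranked model probabilities have a Poisson–Dirichlet limit. Below the transition, the noise covariates act as a ridge penalty. We deduce a sharp threshold for sure screening, which also holds for best subset selection: screening to size $d$ costs $d$ observations, however large $p$ is. Finally, we show that the swap search has fixed points with no true covariate, even when the posterior concentrates on supermodels of the true model.

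*Key words:* Best subset selection; Poisson–Dirichlet distribution; Screening consistency; Spurious correlation; Tempered posterior.

**AMS Subject Classifications:** 62F15; 62J05; 60G70.

## 1. Introduction

When covariates greatly outnumber observations, variable selection often starts by reducing them to a list of length $d$ which should contain all the active ones (Fan and Lv, 2008). Lists built from marginal correlations can miss covariates that matter only jointly. Mukhopadhyay and Dutta (2024) therefore compare whole models of size $d$ by their posterior probabilities, and search among them by swapping one covariate at a time. They allow $\log p$ to be of order $n$. Their theory takes $d$ of order $\log n$, while their simulations take $d=[n/4]$.

Their consistency proof assumes that no model of size $d$ which omits an active covariate comes close to the true mean. The sure screening results for best subset selection of Xiong (2014) and Guo *et al.* (2020) rest on separation conditions of the same kind. With random covariates, all such conditions fail once $d\log p$ is large compared with $n\log n$. Some $d$ irrelevant columns then reproduce any given vector almost exactly (Remark 1). If $\log p$ is a power of $n$, the choice $d=[n/4]$ lies far inside this regime. What does the screening posterior select when noise alone fits the data?

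Related work covers other regimes. Jin *et al.* (2011) found the exact limit of support recovery when the model size is known and fixed. The limit law of the best spurious fit was obtained by Zhang (2017) for $d=1$, and by Fan *et al.* (2018) when $d\log(pn)=o(n^{1/7})$. Obuchi *et al.* (2018) studied subsets of proportional size by the non-rigorous replica method, with $p$ proportional to $n$. We know of no earlier limit law or screening guarantee in the overfitted regime considered here.

We show that screening still works in this regime, for a different reason. A set of covariates that explains more of the response can be completed to a nearly perfect fit in more ways, and the number of such completions is proportional to the $(1-d/n)$-th power of its marginal likelihood. Maximizing the posterior therefore amounts to sampling from a tempered posterior. The threshold for sure screening is that of Jin *et al.* (2011), with $n$ replaced by $n-d$. These statements require a large prior variance. For a small prior variance we find a different limit and a different threshold.

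Several ideas come from elsewhere. Poisson extremes and Poisson–Dirichlet weights are characteristic of the random energy model (Derrida, 1981; Ruelle, 1987); see Concetti and Franchini (2026) for a recent instance. Sampling by maximizing a randomly perturbed objective is the Gumbel-max principle (see Hazan and Jaakkola, 2012). Kobak *et al.* (2020) showed that random covariates act as a ridge penalty in minimum-norm least squares. Venkataramanan and Tatikonda (2017) used a truncated second moment to find the exponential rate of the best fit in sparse regression codes. Our problem needs the number of good fits to within a factor $1+o(1)$.

Section 2 gives the setup, and Section 3 the two limit theorems. Section 4 treats screening consistency and the swap search, and Section 5 concludes. All proofs are in Section A.

## 2. The setup and the restricted posterior

The design is $X=(X_0,Z)$. The response $y\in\mathbb R^n$ and the $n\times q$ matrix $X_0$, called the *core*, are non-random. The core holds the active covariates and any others related to them or to $y$. The $n\times p$ *noise* matrix $Z$ has independent $N(0,1)$ entries. No regression model for $y$ is assumed until Section 4.1.

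A model is written $\gamma=T\cup B$, where $T$ indexes $t$ core columns and $B$ indexes $b$ noise columns. Let $P_\gamma$ be the projection onto the span of $X_\gamma$, and put
$$D_\gamma=|X_\gamma'X_\gamma|,\qquad R_\gamma=y'(I-P_\gamma)y,$$
with $D_\emptyset=1$. Under the priors $\beta_\gamma\mid\sigma^2\sim N(0,g\sigma^2I)$ and $\pi(\sigma^2)\propto1/\sigma^2$ of Mukhopadhyay and Dutta (2024), the marginal likelihood is proportional to
$$w_g(\gamma)=|I+gX_\gamma'X_\gamma|^{-1/2}(R_\gamma^\star)^{-n/2},\tag{1}$$
where
$$R^\star_\gamma=y'(I+gX_\gamma X_\gamma')^{-1}y=\min_u\{\|y-X_\gamma u\|^2+\|u\|^2/g\}.$$

Their model prior is constant on the class $\mathcal G_d$ of models of size $d$. Hence the restricted posterior is $\Pi(\gamma)\propto w_g(\gamma)$ on $\mathcal G_d$. For a family $\mathcal E$ of subsets of the core, $\Pi(\mathcal E)$ denotes the mass of the models with $T\in\mathcal E$. Let $\hat\gamma$ maximize $w_g$ over $\mathcal G_d$, and let the *best subset* $\tilde\gamma$ minimize $R_\gamma$ over $\mathcal G_d$. Throughout,
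$$m=n-d,\qquad\theta=m/n,\qquad g_c=p^{2d/m}.$$

**Assumptions:** Fix $\alpha\in[0,1)$ and $a>0$, and let $C_0=C_0(\alpha,a)$ be a sufficiently large constant.

(B1) $d/n\to\alpha$, $\;q\le d/2$, $\;\log p=O(n)$ and $d\log p\ge C_0\,n\log n$.

(B2) The eigenvalues of the Gram matrix of $(y,X_0)$ lie in $[n^{-a},n^a]$.

If $\log p\asymp n^r$ with $0<r\le1$, the last part of (B1) holds once $d$ exceeds a constant multiple of $n^{1-r}\log n$. This includes $d=[n/4]$ for every $r$, and large multiples of $\log n$ for $r=1$. Assumption (B2) excludes only extreme scaling and nearly exact collinearity. The core may be strongly correlated, and its size may be proportional to $n$.

We write $x=n^{O(1)}$ for $|\log x|\le C\log n$, and $x=n^{O(n)}$ for $|\log x|\le Cn\log n$. Here $C$ depends on $\alpha$ and $a$, but not on $C_0$.

## 3. Limits of the restricted posterior

### 3.1. Large prior variance

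A parameter $\kappa$ lets us treat both criteria together: $\kappa=\theta$ for the posterior and $\kappa=0$ for the best subset. For a model of any size, put $H_\gamma=D_\gamma^{\kappa/2}R_\gamma^{m/2}$. Define
$$K_b=\frac{\Gamma((m+b)/2)}{\Gamma(m/2+1)\Gamma(b/2)},\qquad L_b=K_b\prod_{l=1}^bE\big[(\chi^2_{m+l})^{-\kappa/2}\big],$$
and, for subsets $T$ of the core,
$$\lambda_T=\binom p{d-t}\frac{L_{d-t}}{H_T},\qquad\Lambda=\sum_T\lambda_T,\qquad\pi_\kappa(T)=\frac{\lambda_T}{\Lambda}.\tag{2}$$

The law $\pi_\theta$ is a tempered posterior. For example, if $q$ is fixed, Stirling's formula gives
$$\pi_\theta(T)\propto\{1+o(1)\}\left(\frac dp\sqrt{\frac dn}\right)^{t}\Big\{|X_T'X_T/n|^{-1/2}R_T^{-n/2}\Big\}^{1-d/n}.$$
The expression in the last braces is the flat-prior form of (1) for the model $T$.

**Theorem 1:** Assume (B1), (B2) and $g\ge n^{C_0}g_c$. Let $\mathcal E_n$ be any sequence of families of subsets of the core.

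A. The total variation distance between the law of the core part of $\hat\gamma$ and $\pi_\theta$ tends to zero. The same holds for $\tilde\gamma$ and $\pi_0$. Moreover, with $\kappa=0$, $\Lambda R_{\tilde\gamma}^{m/2}$ converges in law to a standard exponential variable.

B. Suppose $\alpha>0$. Let $Y_1<Y_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and put
$$Q_i=Y_i^{-1/(1-\alpha)}\Big/\sum_lY_l^{-1/(1-\alpha)}.$$
The probabilities $\Pi(\gamma)$, in decreasing order, converge jointly in law to $(Q_1,Q_2,\ldots)$. If $\pi_\theta(\mathcal E_n)\to\varpi$, then $\Pi(\mathcal E_n)$ converges in law to $\sum_iQ_iI_i$, where the $I_i$ are independent Bernoulli$(\varpi)$ variables, independent of $(Q_i)$.

C. Suppose $\alpha=0$. Then $\Pi(\mathcal E_n)-\pi_\theta(\mathcal E_n)\to0$ in probability.

The law of $(Q_i)$ is the Poisson–Dirichlet distribution $\mathrm{PD}(1-\alpha,0)$ of Pitman and Yor (1997). It does not depend on $y$ or $X_0$. Thus a few models carry most of the posterior mass, with the same limiting weights whether the signal is strong or absent. A large value of $\Pi(\hat\gamma)$ is therefore no evidence in favor of $\hat\gamma$. Parts B and C also show that the core part of a random draw from $\Pi$ has the same asymptotic law as that of the maximizer.

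**Remark 1:** Take $q=0$, and let $\hat r$ be the largest uncentered multiple correlation between $y$ and $d$ noise columns. Part A says that
$$\binom pdK_d\,(1-\hat r^2)^{(n-d)/2}$$
is asymptotically standard exponential. This gives the law of the maximum spurious correlation in a range opposite to that of Fan *et al.* (2018). The smallest residual sum of squares is $n^{O(1)}/g_c$, which tends to zero. Taking the true mean as $y$ shows that the separation conditions of Section 1 fail under (B1).

### 3.2. Small prior variance

Let $S_t=1/g+\chi^2_{d-t}$, and define
$$\bar\pi(T)\propto\binom p{d-t}E\,w_{1/S_t}(T).\tag{3}$$
This is an untempered posterior on the core, in which $g$ has been replaced by $1/S_t$. The typical value of $1/S_t$ is about $1/(d-t)$, whatever $g\ge1$ was chosen.

**Theorem 2:** Assume (B1), (B2) and $1\le g\le n^{-C_0}g_c^{1-q/d}$. Then, in probability,
$$\sup_{\mathcal E}|\Pi(\mathcal E)-\bar\pi(\mathcal E)|\to0\qquad\text{and}\qquad\max_{\gamma\in\mathcal G_d}\Pi(\gamma)\to0.$$

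**Remark 2:** For fixed $q$, the ranges of $g$ in Theorems 1 and 2 are separated only by a polynomial factor in $n$. Suppose $g=p^\delta$, $\alpha>0$, $q=o(d)$ and $\log p/\log n\to\infty$. Then the transition is at $\delta=2\alpha/(1-\alpha)$. The choice $d=[n/4]$, $g=np$ of Mukhopadhyay and Dutta (2024) has critical exponent $2/3$, so it falls asymptotically under Theorem 1.

## 4. Consequences for screening

### 4.1. Sharp thresholds

Let the core be the true model $\gamma_c$, of fixed size $k$. Suppose $y=\mu+e$, where $\mu=X_0\beta$ and $e\sim N(0,\sigma^2I)$ is independent of $Z$. The vector $\beta$ is bounded and may depend on $n$, and $X_0'X_0/n$ tends to a positive definite matrix $\Sigma$. Put
$$\delta_T=\frac{\mu'(I-P_T)\mu}{n\sigma^2},\qquad J_n=\min_{T\subsetneq\gamma_c}\frac{(n-d)\log(1+\delta_T)}{2(k-t)\log p}.$$
Let $\mathcal G_{1,d}$ be the class of supermodels of $\gamma_c$ in $\mathcal G_d$.

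**Theorem 3:** In this model, assume (B1) with $a=2$, and $\log p/\log n\to\infty$.

A. Let $g$ be as in Theorem 1. If $\liminf J_n>1$, then $\Pi(\mathcal G_{1,d})\to1$ in probability, and both $P(\hat\gamma\in\mathcal G_{1,d})$ and $P(\tilde\gamma\in\mathcal G_{1,d})$ tend to one. If $\limsup J_n<1$, all three limits are zero.

B. Suppose also that $\Sigma=I$, $\log p=o(n)$ and $\beta_j=\sigma v_j\sqrt{2\log p/n}$ with $v_j$ fixed. The posterior inclusion probability of the $j$-th true covariate tends in probability to one if $v_j^2>v_*$, and to zero if $v_j^2<v_*$. Here
$$v_*=\begin{cases}1/(1-\alpha)&\text{for $g$ as in Theorem 1,}\\ 1+\alpha&\text{for $g$ as in Theorem 2.}\end{cases}$$

The condition in part A involves only the submodels of the true model. For $\Sigma=I$ and fixed $\beta$, replacing $n-d$ by $n$ gives the information-theoretic threshold of Jin *et al.* (2011). In this sense each extra place on the list costs one observation, although it is filled from $p$ candidates.

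Part B shows that, for weak orthogonal signals, a small $g$ is strictly better whenever $\alpha>0$. At $d=[n/4]$ the two thresholds are $4/3$ and $5/4$.

### 4.2. The swap search

The search of Mukhopadhyay and Dutta (2024) accepts a swap only if it increases $w_g$. Concentration of $\Pi$ on supermodels does not ensure that this search reaches one.

**Theorem 4:** Under the assumptions of Theorem 1, let $\gamma_0$ maximize $w_g$ among the models in $\mathcal G_d$ with no core covariate. There is a constant $C_1=C_1(\alpha,a)$ such that, with probability tending to one, every $\gamma\in\mathcal G_d$ with $w_g(\gamma)>w_g(\gamma_0)$ satisfies
$$|\gamma\cap\gamma_0|<C_1\frac{n\log n}{\log p}\le\frac d2.$$

So $\gamma_0$ is a fixed point of the search, however far the signal lies above the threshold of Theorem 3. If $d\log p/(n\log n)\to\infty$, an improving move must replace all but $o(d)$ of its covariates at once. Gamarnik and Zadik (2022) found local minima of a related kind when the model size is correct and the sample is small. Here they are caused by the excess model size.

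## 5. Concluding remarks

Screening by models of a fixed size remains consistent after noise has begun to fit the data. The surplus covariates temper the evidence about the others when $g$ is large, and shrink their coefficients when $g$ is small. Both effects can be computed exactly, which quantifies the cost of a generous choice of $d$.

The noise covariates are assumed independent and Gaussian. We do not treat the window of $g$ between Theorems 1 and 2, the maximizer for small $g$, or the range $d\log p<C_0n\log n$. The constant $C_0$ is not optimized, so the theorems make no numerical prediction for small samples. Theorem 4 leaves open whether a search started from forward regression avoids the bad fixed points.

## A. ANNEXURE

Assumptions (B1) and (B2) are in force and $n$ is large. The symbol $C$ denotes constants depending only on $\alpha$ and $a$. All estimates are uniform over models. By (B1),
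$$m\asymp n,\qquad b\ge d/2\to\infty\ \text{ on }\mathcal G_d,\qquad p\ge n^{C_0},\qquad g_c\ge n^{2C_0}.$$

We use two published results.

* *Gaussian singular values* (Davidson and Szarek, 2001). For $b\le N$, the singular values of an $N\times b$ standard Gaussian matrix lie within $\sqrt b+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.
* *Poisson approximation* (Arratia *et al.*, 1989, Theorem 2). Suppose each of finitely many indicators $I_i$ is independent of the family of indicators outside a neighborhood $\mathcal N_i\ni i$. Then their joint law is within total variation distance
$$4\sum_i\sum_{l\in\mathcal N_i}EI_i\,EI_l+4\sum_i\sum_{l\in\mathcal N_i\setminus\{i\}}E(I_iI_l)$$
of that of independent Poisson variables with the same means.

Also, if $B_1,B_2$ are independent uniform sets of noise indices with given sizes at most $d$, a union bound gives
$$P(|B_1\cap B_2|\ge j)\le(d^2/p)^j.\tag{4}$$

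### A.1. Auxiliary results

**Lemma 1:** Let $W$ be a standard Gaussian $(m_1+b)\times b$ matrix, where $m\le m_1\le n-b$. Let $\Delta=|W'W|$, and let $U$ be the squared distance from a fixed unit vector to the span of $W$.

(a) $U\sim\mathrm{Beta}(m_1/2,b/2)$ is independent of $W'W$. The determinant $\Delta$ is a product of independent $\chi^2_{m_1+1},\ldots,\chi^2_{m_1+b}$ variables, and $E\Delta^{-\kappa}\le C(E\Delta^{-\kappa/2})^2$.

(b) If $m_1=m$, then $P(U\le x)\le nK_bx^{m/2}$ for all $x>0$. If also $b\ge2$, the factor $n$ can be dropped, and $P(U\le x)\ge K_bx^{m/2}(1-x)^{b/2}$ for $x\le1$.

**Proof:** The distributions follow from rotation invariance and Gram–Schmidt orthogonalization. A factor $\chi^2_\nu$ contributes
$$\Gamma(\nu/2-\kappa)\Gamma(\nu/2)/\Gamma(\nu/2-\kappa/2)^2=1+O(1/m)$$
to the ratio of moments, and there are at most $n$ factors. This proves (a).

For $b\ge2$, part (b) follows by bounding the factor $(1-u)^{b/2-1}$ in the beta density. Taking $x=1$ shows $K_b\ge1$, which covers $x>1$. For $b=1$, comparison with $b=2$ gives $P(U\le x)\le x^{m/2}$, and $K_1\ge1/n$. □

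The next lemma controls overlapping models in both phases. From now on, $A$ denotes a nonempty proper subset of $B$, and
$$j=|A|,\qquad i=b-j,\qquad\epsilon=i/(20n),\qquad V\sim\mathrm{Beta}(i/2,j/2).$$

**Lemma 2:** Let $d/2\le b\le d$. If nonnegative random variables $h_A$ satisfy $Eh_A^{1+\epsilon}\le C\,EV^{-i/4}$ for all $A$, then
$$n\sum_AE\big[h_A\,\mathbb I(h_A>p^{j/2})\big]\to0.$$

**Proof:** Put $l=\min(i,j)$. We have
$$EV^{-i/4}=\frac{\Gamma(i/4)\,\Gamma(b/2)}{\Gamma(i/2)\,\Gamma(i/4+j/2)}\le5n^l.$$
To see this, pair the gamma functions in either of the two ways, and use $\Gamma(x)/\Gamma(x+h)\le5$ and $\Gamma(x+h)/\Gamma(x)\le(x+h)^h$ for $x\ge1/4$, $h\ge0$.

Since $ij\ge lb/2\ge ld/4$, assumption (B1) gives
$$E\big[h_A\,\mathbb I(h_A>p^{j/2})\big]\le p^{-ij/(40n)}Eh_A^{1+\epsilon}\le Cn^{l-C_0l/160}.$$
At most $2n^l$ sets $A$ have a given value of $l$. Summing over $l\ge1$ proves the claim for large $C_0$. □

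For $\gamma=T\cup B\in\mathcal G_d$, define
$$\xi_\gamma=\Lambda H_\gamma,\qquad\rho_\gamma=\frac{\pi_\kappa(T)}{\binom pb}=\frac{L_b}{\Lambda H_T},\qquad h_A=\frac{L_iH_T}{L_bH_{T\cup A}}.$$
The $\rho_\gamma$ sum to one. Each of $L_b$, $H_T$ and $\binom pb/p^b$ is $n^{O(n)}$, and there are at most $2^n$ sets $T$. Hence
$$\lambda_\emptyset=p^dn^{O(n)},\qquad\Lambda=p^dn^{O(n)},\qquad\rho_\gamma=p^{-d}n^{O(n)}.\tag{5}$$

Let $W$ represent $(I-P_T)Z_B$ in an orthonormal basis of the orthogonal complement of the span of $X_T$. It is a standard Gaussian $(m+b)\times b$ matrix, independent of $P_TZ_B$. Let $(\hat u,\hat c)$ be the least squares coefficients of $y$ on $(X_T,Z_B)$. Call $\gamma$ *good*, an event denoted by $G_\gamma$, if

(i) the singular values of $W$ lie in $[1,n]$, and $\|P_TZ_B\|\le n$;

(ii) every coordinate of $\hat u$ has absolute value at least $n^{-a-3}$;

(iii) $h_A\le p^{|A|/2}$ for every nonempty proper subset $A$ of $B$.

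**Lemma 3:** The following hold for $\gamma\in\mathcal G_d$.

(a) For all $s>0$, $P(\xi_\gamma\le s)\le s\rho_\gamma$ and $P(\xi_\gamma\le s\mid Z_A)\le ns\rho_\gamma h_A$.

(b) Uniformly in $0<s\le e^n$, $P(\xi_\gamma\le s,\,G_\gamma)=\{1-o(1)\}s\rho_\gamma$.

(c) On $G_\gamma$, the eigenvalues of $X_\gamma'X_\gamma$ are $n^{O(1)}$, and $R_\gamma=n^{O(1)}\xi_\gamma^{2/m}/g_c$.

**Proof:** *Part (a).* In the notation of Lemma 1, $D_\gamma=D_T\Delta$ and $R_\gamma=R_TU$. So $\xi_\gamma\le s$ exactly when $U\le x$, where
$$K_bx^{m/2}=s\rho_\gamma\,\Delta^{-\kappa/2}/E\Delta^{-\kappa/2}.\tag{6}$$
Lemma 1 gives the first bound. For the second, condition on $Z_A$ and repeat the argument with $T\cup A$ in place of $T$ and $i$ remaining columns. This gives $nsL_i/(\Lambda H_{T\cup A})=ns\rho_\gamma h_A$.

*Part (b).* Let $\Omega$ be the event that the singular values of $W$ lie in $[1,n]$. It depends only on $W'W$, and $P(\Omega)\to1$. On $\Omega$, (5) and (6) give $x\le n^C/g_c\le n^{-2}$. By Lemma 1 and the Cauchy–Schwarz inequality,
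$$P(\xi_\gamma\le s,\,\Omega)\ge(1-n^{-2})^{b/2}s\rho_\gamma\frac{E[\Delta^{-\kappa/2}\mathbb I(\Omega)]}{E\Delta^{-\kappa/2}}=\{1-o(1)\}s\rho_\gamma.$$

Condition on any $W$ in this event. Then $\|P_TZ_B\|\le n$ with probability $1-o(1)$. The vector $\hat c$ is determined by $W$, and
$$\|\hat c\|\ge\sqrt{R_T(1-U)}/n\ge n^{-a/2-1}/2.$$
Each coordinate of $\hat u=(X_T'X_T)^{-1}X_T'(y-Z_B\hat c)$ is therefore normal, with standard deviation at least $n^{-a-1}/2$. So (ii) fails with conditional probability at most $2/n$.

It remains to treat (iii). Put $\Delta_A=D_{T\cup A}/D_T$ and $U_A=R_{T\cup A}/R_T$. Lemma 1 applies to them with $m_1=m+i$ and $j$ columns. It gives $EU_A^{-m/2}=K_b/K_i$, and hence
$$h_A=\frac{\Delta_A^{-\kappa/2}}{E\Delta_A^{-\kappa/2}}\cdot\frac{U_A^{-m/2}}{EU_A^{-m/2}}.$$
The two factors are independent, and the first has bounded second moment. Reweighting the law of $U_A$ by the second factor turns it into the law of $V$. Since $EU_A^{-m/2}\ge1$,
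$$Eh_A^{1+\epsilon}\le C\,EV^{-m\epsilon/2}\le C\,EV^{-i/4}.$$
By part (a) and Lemma 2, the probability that $\xi_\gamma\le s$ while (iii) fails is $o(s\rho_\gamma)$.

*Part (c).* In suitable orthonormal coordinates, $X_\gamma$ is block triangular. Its diagonal blocks have the singular values of $X_T$ and of $W$, and the remaining block has norm at most $n$. Block inversion gives the eigenvalue bounds. The last claim follows from $R_\gamma^{m/2}=\xi_\gamma/(\Lambda D_\gamma^{\kappa/2})$ and (5). □

**Lemma 4:** Let $\gamma_1=T_1\cup B_1$ and $\gamma_2=T_2\cup B_2$ be distinct models in $\mathcal G_d$ with $j=|B_1\cap B_2|\ge1$. For $e^{-n}\le s\le e^n$,
$$P(\xi_{\gamma_1}\le s,\ \xi_{\gamma_2}\le s,\ G_{\gamma_1},\ G_{\gamma_2})\le np^{j/2}s^2\rho_{\gamma_1}\rho_{\gamma_2}.$$
If $B_1\not\subseteq B_2$, the bound holds for all $s>0$, and with $G_{\gamma_2}$ omitted.

**Proof:** *Case I: $B_1\ne B_2$.* By symmetry, assume $B_1\not\subseteq B_2$, so that $A=B_1\cap B_2$ is a proper subset of $B_1$. The two models are independent given $Z_A$. Lemma 3(a) and (iii) give
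$$P(\xi_{\gamma_1}\le s,\,G_{\gamma_1}\mid Z_A)\le np^{j/2}s\rho_{\gamma_1}.$$
Multiply by $P(\xi_{\gamma_2}\le s\mid Z_A)$ and take expectations.

*Case II: $B_1=B_2=B$.* There is an index $l\in T_1\setminus T_2$. On the event in question, Lemma 3(c) shows that the least squares coefficients $(\hat u_1,\hat c_1)$ and $(\hat u_2,\hat c_2)$ have norm at most $n^C$. It also shows that both residuals have norm at most $\eta=n^Cg_c^{-1/2}\le n^{C-C_0}$.

Write
$$(y-X_{T_1}\hat u_1,\ y-X_{T_2}\hat u_2)=(y,X_0)M.$$
The two-column matrix $M$ has norm at most $n^C$. Its minor in the rows for $y$ and $l$ equals the $l$-th coordinate of $\hat u_1$. By (ii), its smaller singular value is at least $n^{-C}$. Now $Z_B(\hat c_1,\hat c_2)$ is within $2\eta$ of $(y,X_0)M$, and $\|Z_B\|\le2n$. By (B2), for large $C_0$ the smaller singular value of $(\hat c_1,\hat c_2)$ is also at least $n^{-C}$.

Round the $2d$ coefficients to a point $(u_1,c_1,u_2,c_2)$ of a fixed $\eta$-net of the ball of radius $n^C$. The net can be chosen with at most $(n^C/\eta)^{2d}$ points. After rounding, the singular value bound holds up to a factor $2$, and the residuals have norm at most $n^C\eta$.

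For each fixed net point satisfying this singular value bound, the rows of $Z_B(c_1,c_2)$ are independent bivariate normal vectors with density at most $n^C$. So both residuals are this small with probability at most $(n^C\eta)^{2n}$. A union bound and (5) bound the required probability by
$$n^{Cn}\eta^{2m}\le n^{Cn}p^{-2d}\le n^{Cn}\rho_{\gamma_1}\rho_{\gamma_2}.$$
Finally, $p^{b/2}s^2\ge n^{C_0n/4}e^{-2n}$, which exceeds $n^{Cn}$ for large $C_0$. □

**Lemma 5:** Let $N(s)$ count the good models with core part in $\mathcal E_n$ and $\xi_\gamma\le s$. Let $N^+(s)$ be the same count without the requirement of goodness.

(a) $EN^+(s)\le s$ for all $s>0$. Uniformly in $e^{-n}\le s\le e^n$,
$$E\{N^+(s)-N(s)\}=o(s),\qquad E|N(s)/s-\pi_\kappa(\mathcal E_n)|\le s^{-1/2}+o(1).$$

(b) Suppose $\pi_\kappa(\mathcal E_n)\to\varpi$. The point processes $\{\xi_\gamma:T\in\mathcal E_n\}$ and $\{\xi_\gamma:T\notin\mathcal E_n\}$ converge jointly on $[0,\infty)$ to independent Poisson processes of rates $\varpi$ and $1-\varpi$.

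**Proof:** Models with disjoint noise parts are independent. By (4),
$$\sum_{\gamma_1,\gamma_2:\,B_1\cap B_2\ne\emptyset}np^{|B_1\cap B_2|/2}\rho_{\gamma_1}\rho_{\gamma_2}\le n\sum_{j\ge1}(d^2/\sqrt p)^j\to0.\tag{7}$$
Lemma 4 then gives $\operatorname{Var}N(s)\le s+o(s^2)$. Together with Lemma 3, this proves (a).

For (b), take finitely many disjoint bounded intervals $J$, and consider the indicators of the events $\{\xi_\gamma\in J\}\cap G_\gamma$. By Lemma 3(b), their means are $\{|J|+o(1)\}\rho_\gamma$. Call two indicators neighbors if their models share a noise column. Distinct indicators for the same model have product zero. By Lemma 4 and (7), both sums in the Poisson approximation bound tend to zero. By (a), the models that are not good contribute no points to these intervals, with probability tending to one. □

### A.2. Main results

#### A.2.1. Proof of Theorem 1

**Proof:** With $\kappa=\theta$, put $\psi_\gamma=g^{d/2}\Lambda^{-1/\theta}w_g(\gamma)$, so that $\Pi(\gamma)\propto\psi_\gamma$. We have
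$$|I+gX_\gamma'X_\gamma|=g^dD_\gamma\,|I+(gX_\gamma'X_\gamma)^{-1}|,\qquad R_\gamma\le R^\star_\gamma\le R_\gamma+\|(\hat u,\hat c)\|^2/g.$$
If $\gamma$ is good and $\xi_\gamma\ge e^{-n}$, Lemma 3(c) shows that the last determinant is $1+o(1)$ and that $R_\gamma^\star/R_\gamma\le1+n^Cg_c/g\le1+n^{-2}$. Since $H_\gamma^{-1/\theta}=D_\gamma^{-1/2}R_\gamma^{-n/2}$, we obtain
$$\begin{aligned}\psi_\gamma&\le\xi_\gamma^{-1/\theta}&&\text{always},\\ \psi_\gamma&=\{1-o(1)\}\xi_\gamma^{-1/\theta}&&\text{if $\gamma$ is good and }\xi_\gamma\ge e^{-n}.\end{aligned}\tag{8}$$
Also, $P(\min_\gamma\xi_\gamma<e^{-n})\le e^{-n}$.

**[Part A.]** For either value of $\kappa$, Lemma 5(b) shows that $\min_\gamma\xi_\gamma$ is asymptotically standard exponential. If $\pi_\kappa(\mathcal E_n)\to\varpi$, the minimizer has its core part in $\mathcal E_n$ with probability tending to $\varpi$. Choose $\mathcal E_n$ to attain the total variation distance and pass to subsequences. This shows that the distance tends to zero.

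For $\kappa=0$ the minimizer is $\tilde\gamma$. For $\kappa=\theta$ it is good with probability tending to one. The ratio of the second smallest $\xi_\gamma$ to the smallest converges in law to $Y_2/Y_1>1$. By (8), the minimizer equals $\hat\gamma$ with probability tending to one.

**[Part B.]** Use the identity
$$\xi^{-1/\theta}=\theta^{-1}\int_\xi^\infty s^{-1/\theta-1}\,ds.\tag{9}$$
With Lemma 3(a), it gives
$$E\sum_\gamma\xi_\gamma^{-1/\theta}\,\mathbb I(\xi_\gamma>s_0)\le\frac{s_0^{1-1/\theta}}{1-\theta}.$$
Since $\theta\to1-\alpha<1$, this tends to zero as $s_0\to\infty$, uniformly in large $n$. The limiting Poisson process obeys the same bound.

For fixed $s_0$, Lemma 5 and (8) apply to the models with $\xi_\gamma\le s_0$. Their weights $\psi_\gamma$, marked by $\mathbb I(T\in\mathcal E_n)$, converge in law to the pairs $(Y_i^{-1/(1-\alpha)},I_i)$ with $Y_i\le s_0$. Let $s_0\to\infty$ and divide by the total weight.

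**[Part C.]** Now $\theta\to1$. By (9), $(1-\theta)$ times the sum of $\xi_\gamma^{-1/\theta}$ over the good models with $T\in\mathcal E_n$ equals
$$\int_0^\infty\frac{N(s)}s\cdot\frac{1-\theta}\theta s^{-1/\theta}\,ds.$$
The range $s<1$ contributes $(1-\theta)O_P(1)=o_P(1)$. On $[1,\infty)$, the second factor is a probability density. It gives vanishing mass to every fixed bounded interval, and mass $e^{-nd/m}\to0$ to $(e^n,\infty)$. By Lemma 5(a), the integral is $\pi_\theta(\mathcal E_n)+o_P(1)$, and the same holds with $N^+$ in place of $N$. Hence (8) gives
$$(1-\theta)\sum_{\gamma:\,T\in\mathcal E_n}\psi_\gamma=\pi_\theta(\mathcal E_n)+o_P(1).$$
Divide by the same relation for the family of all subsets of the core. □

#### A.2.2. Proof of Theorem 2

**Proof:** Fix $T$. Put $\bar w_T=Ew_g(T\cup B)$ and $f_B=w_g(T\cup B)/\bar w_T$. We show that the average of $f_B$ over all sets $B$ of size $b=d-t$ tends to one in $L^1$, uniformly in $T$.

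*Step 1: a mixture representation.* Let $\phi_\Psi$ be the $N(0,\Psi)$ density. Up to a factor depending only on $n$,
$$\int_0^\infty\tau^{n-1}\phi_\Psi(\tau y)\,d\tau=|\Psi|^{-1/2}(y'\Psi^{-1}y)^{-n/2}.$$
The right side is unchanged when $\Psi$ is rescaled, so it equals $w_g(\gamma)$ for $\Psi=I/g+X_\gamma X_\gamma'$. Thus, up to the same factor,
$$w_g(T\cup B)=E_{u,c}\int_0^\infty\tau^{n-1}\phi_{I/g}(\tau y-X_Tu-Z_Bc)\,d\tau,$$
where $u\sim N(0,I_t)$ and $c\sim N(0,I_b)$ are independent.

Put $S=1/g+\|c\|^2$ and $\omega=(\tau y-X_Tu)/\sqrt S$. Averaging over $Z_B$ replaces the density in the integral by $\phi_{SI}(\sqrt S\omega)$. Therefore $\bar w_T=Ew_{1/S}(T)$, as in (3), and
$$f_B=E_\nu F,\qquad F=\frac{\phi_{I/g}(\sqrt S\,\omega-Z_Bc)}{\phi_{SI}(\sqrt S\,\omega)}.$$
Here $\nu$ is the law of $(\tau,u,c)$ with density proportional to
$$\tau^{n-1}S^{-n/2}\exp\{-(\|\omega\|^2+\|u\|^2+\|c\|^2)/2\},\qquad\tau>0.$$

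Under $\nu$, the direction of $c$ is uniform. Given $c$, the quantity $\|\omega\|^2+\|u\|^2$ is a positive definite quadratic form in $(\tau,u)$, and the measure $\tau^{n-1}d\tau\,du$ is homogeneous of degree $n+t$. This quantity therefore has the $\chi^2_{n+t}$ law, and $\nu(\|\omega\|^2\le4n)\to1$. Define
$$f_B^\circ=E_\nu\big[F\,\mathbb I(\|\omega\|^2\le4n)\big].$$
Since $F$ has mean one as a function of $Z_B$, we have $Ef_B^\circ\to1$.

*Step 2: partial overlaps.* In this proof, let $h_A=E(f_B^\circ\mid Z_A)$. Fix $(c,\omega)$, and put $\zeta=\|c_A\|/\sqrt S$ and $z=Z_Ac_A/\|c_A\|$. Gaussian integration gives
$$F_A:=E(F\mid Z_A)=\phi_{(1-\zeta^2)I}(z-\zeta\omega)/\phi_I(z)\tag{10}$$
and
$$EF_A^{1+\epsilon}=(1-\zeta^2)^{-n\epsilon/2}(1+\epsilon\zeta^2)^{-n/2}\exp\left\{\frac{\epsilon(1+\epsilon)\zeta^2\|\omega\|^2}{2(1+\epsilon\zeta^2)}\right\}.$$
If $\|\omega\|^2\le4n$, this is at most $(1-\zeta^2)^{-5n\epsilon}=(1-\zeta^2)^{-i/4}$. Moreover $1-\zeta^2\ge1-\|c_A\|^2/\|c\|^2$, which under $\nu$ has the law of $V$. Jensen's inequality gives $Eh_A^{1+\epsilon}\le EV^{-i/4}$, so Lemma 2 applies.

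*Step 3: full overlap.* Fix $(c,\omega)$ with $\|\omega\|^2\le4n$, and reweight the law of $Z_B$ by $F$. Formula (10) also holds for $A=B$. So under the new law, $Z_BZ_B'=zz'+Z_*Z_*'$, where $z\sim N(\zeta\omega,(1-\zeta^2)I)$ and $Z_*$ is a standard Gaussian $n\times(b-1)$ matrix.

With probability $1-o(1)$, we have $\|Z_B\|\le n$ and all singular values of $(I-P_T)Z_*$ are at least one. In that case
$$|I+gX_\gamma X_\gamma'|\ge g^{d-1}D_T,\qquad R^\star_\gamma\ge\frac{\|y\|^2}{1+g\|X_\gamma\|^2}\ge\frac{n^{-C}}g.$$
Also,
$$\bar w_T\ge P(S_t\ge1)\,|I+X_T'X_T|^{-1/2}\|y\|^{-n}\ge n^{-Cn}.$$
Hence $f_B\le g^{(m+1)/2}n^{Cn}$. By assumption, $g^{m/2}\le n^{-C_0m/2}p^{d-q}$ and $g^{1/2}\le p^{d/m}\le n^n$, while $\binom pb\ge p^{d-q}n^{-n}$. For large $C_0$ it follows that $f_B\le\binom pb/n$. Integrating over $\nu$ gives
$$E\Big[f_B^\circ\,\mathbb I\Big(f_B>\tbinom pb/n\Big)\Big]\to0.$$

*Step 4: the second moment.* Let $\tilde f_B=f_B^\circ$ if $f_B\le\binom pb/n$ and $h_A\le p^{|A|/2}$ for all $A$, and let $\tilde f_B=0$ otherwise. Then $0\le\tilde f_B\le f_B$, and Steps 1–3 give $E\tilde f_B\to1$.

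We have $E\tilde f_B^2\le\binom pb/n$. For $B_1\ne B_2$, conditioning on the shared columns gives $E\tilde f_{B_1}\tilde f_{B_2}\le p^{|B_1\cap B_2|/2}$. By (4), the average of the $\tilde f_B$ has second moment at most
$$1+\sum_{j\ge1}(d^2/\sqrt p)^j+1/n=1+o(1).$$
So this average tends to one in $L^2$, and the average of the $f_B$ tends to one in $L^1$.

Put $\bar\Lambda=\sum_T\binom p{d-t}\bar w_T$. By uniformity in $T$,
$$E\sum_T\Big|\bar\Lambda^{-1}\sum_Bw_g(T\cup B)-\bar\pi(T)\Big|\to0,$$
which proves the first claim. Each truncated weight $\bar w_T\tilde f_B$ is at most $\bar\Lambda/n$, and the total weight removed by truncation has mean $o(\bar\Lambda)$. This proves the second claim. □

#### A.2.3. Proof of Theorem 3

**Proof:** The Gram matrix of $(e,X_0)$, divided by $n$, tends in probability to a positive definite matrix, and $\beta$ is bounded. So (B2) holds with $a=2$, with probability tending to one. Theorems 1 and 2 hold along every deterministic sequence satisfying (B2), so we may apply them conditionally on $y$. It is therefore enough to study $\pi_\kappa$ and $\bar\pi$.

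Since $k$ is fixed and $\log n=o(\log p)$, definition (2) gives, for both values of $\kappa$,
$$\log\frac{\pi_\kappa(T)}{\pi_\kappa(\emptyset)}=-t\log p-\frac m2\log\frac{R_T}{\|y\|^2}+o(\log p).\tag{11}$$

**[Part A.]** We have $R_{\gamma_c}=n\sigma^2\{1+o_P(1)\}$ and
$$R_T-R_{\gamma_c}=\|(P_{\gamma_c}-P_T)y\|^2=\{\sigma\sqrt{n\delta_T}+O_P(1)\}^2.$$
Thus $R_T/R_{\gamma_c}=1+\delta_T\{1+o_P(1)\}+o_P(\log p/n)$. By (11),
$$\log\frac{\pi_\kappa(T)}{\pi_\kappa(\gamma_c)}=(k-t)\log p-\{1+o_P(1)\}\frac m2\log(1+\delta_T)+o_P(\log p).$$
If $\liminf J_n>1$, this tends to $-\infty$ for each of the finitely many $T\subsetneq\gamma_c$, so $\pi_\kappa(\gamma_c)\to1$ in probability. If $\limsup J_n<1$, it tends to $+\infty$ for the set attaining $J_n$, so $\pi_\kappa(\gamma_c)\to0$. Theorem 1 completes the argument.

**[Part B.]** Here $X_T'y/\sqrt n=\sigma\sqrt{2\log p}\,\{v_T+o_P(1)\}$ and $\|y\|^2=n\sigma^2\{1+o_P(1)\}$. Hence, uniformly in $S\ge0$,
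$$-\frac n2\log\left\{1-\frac{y'X_T(X_T'X_T+SI)^{-1}X_T'y}{\|y\|^2}\right\}=\left\{\frac{\|v_T\|^2}{1+S/n}+o_P(1)\right\}\log p.\tag{12}$$
Taking $S=0$ and using (11) gives
$$\log\frac{\pi_\theta(T)}{\pi_\theta(\emptyset)}=\Big\{\sum_{j\in T}(v_j^2/v_*-1)+o_P(1)\Big\}\log p,\tag{13}$$
with $v_*=1/(1-\alpha)$.

For $\bar\pi$, apply (12) with $S=S_t$. The determinant factor in $w_{1/S_t}(T)$ is at most one, and its logarithm is $O(\log n)$ when $S_t\ge1$. For each fixed $\eta>0$, the probability that $|S_t/n-\alpha|>\eta$ is exponentially small in $n$. Since $\log p=o(n)$, this event makes a negligible contribution to (3). So (13) holds for $\bar\pi$, with $v_*=1+\alpha$.

In both cases, comparing $T\cup\{j\}$ with $T$ for each $T\not\ni j$ gives the claim. □

#### A.2.4. Proof of Theorem 4

**Proof:** Take $\kappa=\theta$, and apply the proof of Theorem 1 with the core removed. This replaces $\Lambda$ by $\lambda_\emptyset$, and does not change which pure noise models are good. With probability tending to one, $\gamma_0$ is good, $\lambda_\emptyset H_{\gamma_0}\le n$, and
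$$w_g(\gamma_0)\ge\tfrac12g^{-d/2}H_{\gamma_0}^{-1/\theta}.$$

On this event, suppose $w_g(\gamma)>w_g(\gamma_0)$. The first line of (8) gives $H_\gamma\le2H_{\gamma_0}$. So $\xi_\gamma$ and $\xi_{\gamma_0}$ are both at most $s=2n\Lambda/\lambda_\emptyset$, and $s\le n^{Cn}$ by (5). Also $\gamma$ contains a core covariate, so its noise part does not contain $\gamma_0$.

By the last statement of Lemma 4 and by (4), the expected number of such pairs of models sharing at least $j_0\ge1$ columns is at most
$$ns^2\sum_{j\ge j_0}(d^2/\sqrt p)^j\le n^{Cn}p^{-j_0/4}.$$
This tends to zero for $j_0=C_1n\log n/\log p$ with $C_1>4C$. Finally, (B1) gives $j_0\le d/2$ when $C_0\ge2C_1$. □
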